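\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\begin{document}

\title{Translation-invariant Harmonic Widths, extremal products of Helmholtz
operators and a quadrature on concentric spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev has proposed to measure the set $\{u:\|\Delta^{p}u\|_{L_{2}}\leq1\}$
by its distance from the solution spaces of elliptic equations of order $2M$,
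and has computed the resulting Harmonic Widths for $M\leq p$. We ask which
equation with constant coefficients is the best one when $M>p$. There are three
results:

1. In the unit ball of $\R^{n}$ we solve the problem exactly, for all $n$, $p$
and $M$. The least distance is $\lambda_{M-p+1}^{-1/2}$, where $\lambda_{j}$ is
the $j$-th \emph{radial} Dirichlet eigenvalue of $\Delta^{2p}$. Up to a constant
factor only one operator attains it, namely $\Delta^{p}$ times $M-p$ Helmholtz
operators, whose wave numbers we identify. Odd orders are settled as well. For
$n=1$ it follows that every finite Kolmogorov width of the $L_{2}$ Sobolev class
on an interval is attained by a unique space of exponential polynomials.

2. Among the Multidimensional Chebyshev spaces with constant coefficients the
polyharmonic functions are exactly extremal. Asymptotically they lose the factor
$(\pi/2)^{2p}$ against the operator in item 1.

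3. In a centrally symmetric convex domain of inradius $\rho$ the least distance
is asymptotic to $(\rho/\pi M)^{2p}$, even if $o(M^{n})$ arbitrary functions may
be added to the solution space.

\textbf{MSC2020: 41A46, 41A44, 35E20, 35J40, 42B10.}

\textbf{Keywords:} Harmonic Widths, Kolmogorov widths, polyharmonic functions,
Helmholtz equation, quadrature for functions of exponential type.
\end{abstract}

\section{Introduction}

For a bounded domain $\Omega\subset\R^{n}$, $n\geq2$, the set
\[
K_{p}^{\ast}=\left\{u\in H^{2p}(\Omega):\|\Delta^{p}u\|_{L_{2}(\Omega)}\leq1\right\}
\]
contains all harmonic polynomials, so that its Kolmogorov widths are infinite.
Kounchev \cite{kounchevA,kounchevB} restored a theory of widths for this set by
letting the solution space of an elliptic equation of order $2M$ play the role
of a space of dimension $M$. In \cite{kounchevA} all strongly elliptic operators
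are admitted. In \cite{kounchevB} the basic objects are the
\emph{Multidimensional Chebyshev spaces}, whose operators are products of second
order factors obeying the maximum principle. In both papers the \emph{Harmonic
Width} is shown to be infinite for $M<p$, while for $M=p$ the extremal operator
is $\Delta^{p}$.

For $M=p$ the mere finiteness of the distance dictates the equation. A
competition between different equations starts at $M=p+1$. We study it among the
translation-invariant members of Kounchev's hierarchy:

\begin{quote}
\emph{Which operator of order $2M>2p$ with constant coefficients has the
solution space closest to $K_{p}^{\ast}$? Is it the polyharmonic operator
$\Delta^{M}$?}
\end{quote}

The answer consists of the following three parts. Operators with variable
coefficients are not considered in this paper.

\begin{enumerate}
\item Let $\Omega$ be the unit ball, let $\lambda$ be the $(M-p+1)$-st radial
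Dirichlet eigenvalue of $\Delta^{2p}$, and let $\varphi$ be its eigenfunction,
extended by zero. In the ball $|\xi|^{4p}<\lambda$ the Fourier transform of
$\varphi$ vanishes on exactly $M-p$ spheres $|\xi|^{2}=t_{j}$. The least
distance equals $\lambda^{-1/2}$, and among all operators of order at most $2M$
with constant complex coefficients, elliptic or not, it is attained only by the
constant multiples of
\begin{equation}
\Delta^{p}(\Delta+t_{1})\cdots(\Delta+t_{M-p}). \label{extremal}
\end{equation}
This is the main result; see Theorem \ref{Tmain} and Corollary \ref{Ceven}.

\item The factors in (\ref{extremal}) violate the maximum principle. If we
impose it, then $\Delta^{M}$ is exactly extremal for every $M$ (Theorem
\ref{Tcheb} and Corollary \ref{Ccheb}). The two optimal errors are asymptotic to
$(\pi M)^{-2p}$ and $(2M)^{-2p}$, respectively.

\item The exact solution in the ball yields the sharp asymptotics in every
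centrally symmetric convex domain (Theorem \ref{Tdomains}).
\end{enumerate}

Let us describe the closest earlier work. A Jackson type estimate for
polyharmonic approximation is proved in \cite{kounchevJ}, and one for operators
having the given operator as a factor is anticipated in the third open problem
of \cite{kounchevB}. By duality, the error of the single operator $\Delta^{M}$
in the ball is the best constant in a higher order Poincar\'{e} inequality. That
constant was determined by Carneiro et al.\ (\cite{carneiro}, Corollary 8), and
its asymptotics by Buoso and Freitas (\cite{buoso}, Theorem 3.1). These works do
not optimize the operator, and we know of no earlier exact Harmonic Width with
$M>p$ in the translation-invariant class.

In one dimension, Kolmogorov \cite{kolmogorov} found extremal subspaces spanned
by eigenfunctions, and extremal spaces of splines were found by Melkman and
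Micchelli \cite{melkmanmicchelli} and by Floater and Sande \cite{floater}.
Corollary \ref{Cinterval} adds to this list a translation-invariant extremal
space. The idea of placing nodes at the zeros of the next eigenfunction comes
from \cite{melkmanmicchelli}; compare also Melkman's optimal interpolation of
time- and band-limited functions \cite{melkman}. Here it is applied to the
Fourier transform of the eigenfunction.

\section{Frequencies on concentric spheres\label{Sidea}}

We begin with an informal account of the method. An equation $P(D)u=0$ supplies
the exponentials whose frequencies lie on the algebraic hypersurface $P=0$. The
unknown is thus a hypersurface of degree $2M$, which depends on about
$(2M)^{n}/n!$ parameters. Its symmetry cannot be obtained by averaging, since
the kernel of an average of rotated operators is unrelated to their kernels.

By duality, a good hypersurface is one which forces high frequencies on every
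function $h$, supported in the ball, whose Fourier transform vanishes on it. We
shall prove an identity of the form
\[
\int_{\R^{n}}\left(|\xi|^{4p}-\lambda\right)|\widehat{h}|^{2}\,d\xi
=\sum_{j}c_{j}\cdot\left(\text{mean of }|\widehat{h}|^{2}
\text{ over }|\xi|^{2}=t_{j}\right),
\]
in which exactly $M-p$ weights $c_{j}$ are negative. It is used twice. If
$\widehat{h}$ vanishes on the spheres with negative weights, the left side is
non-negative, and this estimates the error of (\ref{extremal}). On the other
hand, there is a radial function which vanishes on all spheres with positive
weights, and which decays fast enough to be multiplied by \emph{any} polynomial
of degree $2(M-p)$. For the product the left side is non-positive, and this
bounds the error of all competitors from below.

Both steps have predecessors. For first order Sobolev norms the identity reduces
to the quadratures at the zeros of Bessel functions (\cite{frappier},
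\cite{grozev}; see \cite{gorbachev}, Lemma 2.1). In general it is an indefinite
version of the orthogonal expansions of de Branges \cite{debranges}, and the
product of the Helmholtz factors is a definitizing polynomial in the sense of
Pontryagin and Krein \cite{iohvidov}. A universal radial multiplier was used, in
the uniform norm, by Glazyrin, Karasev and Polyanskii \cite{glazyrin} to prove
their polynomial version of Bang's plank theorem. Our proofs do not depend on
these results.

\section{Plan of the paper}

Section \ref{Sreminder} collects the necessary facts on radial functions and
recalls Kolmogorov's theorem. In Section \ref{Squadrature} we state the
quadrature formula; its proof is placed in the Appendix. In Section
\ref{Swidths} we define the translation-invariant widths and pass to the dual
problem. The main theorem is proved in Section \ref{Smain}. Section \ref{Scheb}
treats the Multidimensional Chebyshev spaces, and Section \ref{Sdomains} other
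domains. The last section lists open problems.

\section{A reminder on radial functions and on Kolmogorov's
theorem\label{Sreminder}}

Throughout, $n\geq1$ and $s\geq1$ are integers; the set $K_{p}^{\ast}$ will
correspond to $s=2p$. Functions are complex-valued, $\|\cdot\|$ is the $L_{2}$
norm, $D=-i\nabla$, and $\widehat{h}$ is the unitary Fourier transform. We write
$B$ for the unit ball and $\sigma$ for the normalized measure on the unit sphere
$S$. For $n=1$ we have $S=\{\pm1\}$, and ``radial'' means ``even''. Elements of
$H_{0}^{\ell}(\Omega)$ are extended by zero. Thus $H_{0}^{\ell}(B)$ consists of
the functions in $H^{\ell}(\R^{n})$ supported in $\overline{B}$.

For $\ell\geq0$ let $V^{\ell}(n)$ be the space of radial elements of
$H_{0}^{\ell}(B)$. If $g\in V^{\ell}(n)$, then $\widehat{g}(\xi)=G(|\xi|^{2})$
with an entire function $G(t)$, which we call the \textbf{profile} of $g$. We
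identify $g$ with $G$, so that $-\Delta$ becomes multiplication by $t$. We define
the measure $\mu_{n}$ on $(0,\infty)$ by
$\int f\,d\mu_{n}=\int_{\R^{n}}f(|\xi|^{2})\,d\xi$. It is a constant multiple of
$t^{n/2-1}dt$.

The next two lemmas are forms of the Paley--Wiener theorem; for similar uses see
\cite{holt}, Section 6, and \cite{carneiro}.

\begin{lemma}
\label{Lprofile}An entire function $G$ belongs to $V^{\ell}(n)$ if and only if
$G(z^{2})$ has exponential type at most $1$ and
$\int_{0}^{\infty}|G(r^{2})|^{2}(1+r^{2})^{\ell}r^{n-1}dr<\infty$. Consequently:

1. If $G\in V^{\ell}(n)$ and $G(z)=0$ for some $z\in\C$, then
$G(t)/(t-z)\in V^{\ell+2}(n)$.

2. As sets of profiles, $V^{\ell+m}(n)=V^{\ell}(n+2m)$ for all integers $m\geq0$.
\end{lemma}

\begin{proof}
Necessity follows from Plancherel's theorem and by restricting $\widehat{g}$ to
a coordinate axis. Conversely, $G(z^{2})$ is square integrable on $\R$, hence
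$|G(z^{2})|\leq Ce^{|\operatorname{Im}z|}$. If $z^{2}=\zeta\cdot\zeta$ with
$\zeta\in\C^{n}$, then
\[
2(\operatorname{Im}z)^{2}=|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)
\leq2|\operatorname{Im}\zeta|^{2}.
\]
By the Paley--Wiener--Schwartz theorem, $G(\zeta\cdot\zeta)$ is the Fourier
transform of a distribution supported in $\overline{B}$. The integral condition
places it in $H^{\ell}(\R^{n})$. Items 1 and 2 are immediate from the criterion.
\end{proof}

For $h\in L_{2}(B)$ and $t\geq0$ we put
\[
\mathcal{M}_{h}(t)=\int_{S}|\widehat{h}(\sqrt{t}\,\theta)|^{2}\,d\sigma(\theta).
\]

\begin{lemma}
\label{Lmeans}Let $h\in C_{c}^{\infty}(B)$, and let $\widehat{h}(\xi)=O(|\xi|^{m})$
at the origin for an integer $m\geq0$. There are integers $m_{i}\geq m$ and
profiles $G_{i}\in\bigcap_{\ell}V^{\ell}(n)$ such that
\[
\mathcal{M}_{h}(t)=\sum_{i}t^{m_{i}}|G_{i}(t)|^{2}\qquad\text{for all }t\geq0.
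\]
\end{lemma}

\begin{proof}
Take an orthonormal basis $\{Y_{i}\}$ of $L_{2}(S,\sigma)$ whose elements are
even or odd. The function
$f_{i}(z)=\int_{S}\widehat{h}(z\theta)\overline{Y_{i}(\theta)}\,d\sigma$ is entire
of exponential type at most $1$, rapidly decreasing on $\R$, and even or odd. If
it is not identically zero, then $f_{i}(z)=z^{m_{i}}G_{i}(z^{2})$, where
$m_{i}\geq m$ is its order of vanishing at $0$. Now apply Lemma \ref{Lprofile}
and Parseval's identity.
\end{proof}

Let $\lambda_{1}(n)\leq\lambda_{2}(n)\leq\cdots$ be the \textbf{radial Dirichlet
eigenvalues}, that is, the eigenvalues of
\begin{equation}
(-\Delta)^{s}\varphi=\lambda\varphi\quad\text{in }B \label{eigen}
\end{equation}
with $\varphi\in V^{s}(n)$. They are the min-max values of
$\int t^{s}|G|^{2}d\mu_{n}/\int|G|^{2}d\mu_{n}$ on $V^{s}(n)$. For $k\geq0$ we put
\begin{equation}
\Lambda_{2k}(n)=\lambda_{k+1}(n),\qquad\Lambda_{2k+1}(n)=\lambda_{k+1}(n+2),
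\label{Lambda}
\end{equation}
and write $\Lambda_{m}$ when the dimension is $n$. Let $j_{\nu,k}$ be the $k$-th
positive zero of the Bessel function $J_{\nu}$.

\begin{lemma}
\label{Lasymptotic}With $\nu=n/2-1$ we have
$j_{\nu,k}\leq\lambda_{k}(n)^{1/(2s)}\leq j_{\nu,k+\lfloor s/2\rfloor}$. Hence, for
fixed $n,s$ and $m\to\infty$,
\[
\Lambda_{m}(n)^{1/(2s)}=\frac{\pi m}{2}+O(1),\qquad
\lambda_{1}(n+2m)^{1/(2s)}=m+O(m^{1/3}).
\]
\end{lemma}

\begin{proof}
The radial Dirichlet eigenvalues of $-\Delta$ are $j_{\nu,k}^{2}$. The lower bound
follows from the min-max principle, the inclusion $V^{s}(n)\subset V^{1}(n)$ and
H\"{o}lder's inequality. For the upper bound, take the span of the first
$k+\lfloor s/2\rfloor$ radial Dirichlet eigenfunctions of $-\Delta$. Its elements
satisfy $\Delta^{i}u=0$ on $S$ for all $i$. The $\lfloor s/2\rfloor$ conditions
$\partial_{r}\Delta^{i}u=0$ on $S$, for $2i+1<s$, leave a subspace of $V^{s}(n)$ of
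dimension at least $k$. On it,
\[
\int|\xi|^{2s}|\widehat{u}|^{2}d\xi=\int_{B}(-\Delta)^{s}u\cdot\overline{u}\,dx
\leq j_{\nu,k+\lfloor s/2\rfloor}^{2s}\|u\|^{2}.
\]
Finally, $j_{\nu,k}=\pi k+O(1)$ for fixed $\nu$, and $j_{\nu,k}=\nu+O(\nu^{1/3})$ for
fixed $k$ (\cite{watson}, Chapter XV).
\end{proof}

For a subspace $X$ and a set $K$ in $L_{2}$ we write
$\dist(X,K)=\sup_{u\in K}\inf_{v\in X}\|u-v\|$. The Kolmogorov width $d_{N}(K)$ is
the infimum of this quantity over $\dim X\leq N$.

\begin{proposition}[Kolmogorov \cite{kolmogorov}]
\label{PKolmogorov}Let $K=\{u\in H^{s}(-1,1):\|u^{(s)}\|\leq1\}$, and let
$\eta_{1}\leq\eta_{2}\leq\cdots$ be all Dirichlet eigenvalues of
$(-d^{2}/dx^{2})^{s}$ on $(-1,1)$. Then $d_{s+m}(K)=\eta_{m+1}^{-1/2}$ for $m\geq0$.
\end{proposition}

Kolmogorov uses the free boundary conditions. The map $u\mapsto u^{(s)}$
identifies his positive eigenvalues with the Dirichlet ones.

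\section{A quadrature on concentric spheres\label{Squadrature}}

Fix an integer $m\geq0$ and write $m=2k+\varepsilon$ with $\varepsilon\in\{0,1\}$.
Let $\Phi_{m}$ be the profile of a real radial eigenfunction of (\ref{eigen}) in
dimension $n+2\varepsilon$, with eigenvalue
$\Lambda_{m}=\lambda_{k+1}(n+2\varepsilon)$.

\begin{theorem}
\label{Tquadrature}1. The radial eigenvalues are simple, so $\Phi_{m}$ is
determined up to a constant factor. All complex zeros of $\Phi_{m}$ are simple
and positive, and they form a sequence
\[
0<t_{1}<\cdots<t_{k}<\Lambda_{m}^{1/s}<t_{k+1}<t_{k+2}<\cdots.
\]

2. There are real weights $c_{j}$ such that every $h\in H_{0}^{s}(B)$ satisfies
\begin{equation}
\int_{\R^{n}}\left(|\xi|^{2s}-\Lambda_{m}\right)|\widehat{h}(\xi)|^{2}\,d\xi
=c_{0}|\widehat{h}(0)|^{2}+\sum_{j=1}^{\infty}c_{j}\mathcal{M}_{h}(t_{j}).
\label{quadrature}
\end{equation}
Here $c_{j}<0$ for $1\leq j\leq k$, and $c_{j}>0$ for $j>k$. Moreover, $c_{0}=0$ if
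$m$ is even, and $c_{0}<0$ if $m$ is odd.
\end{theorem}

We postpone the proof to Section \ref{Sappendix}. Let $Z_{m}\subset\R^{n}$ be the
set which carries the negative weights: the union of the spheres
$|\xi|^{2}=t_{j}$, $1\leq j\leq k$, together with the origin if $m$ is odd. Put
\[
q_{m}(t)=\prod_{j=1}^{k}(t-t_{j}),
\]
and let $w_{m}$ be the radial function on $\R^{n}$ with profile $\Phi_{m}/q_{m}$.
By Lemma \ref{Lprofile} we have $\Phi_{m}\in V^{s+\varepsilon}(n)$, and therefore
$w_{m}\in H_{0}^{s+m}(B)$.

\begin{corollary}
\label{Ctwo}1. If $h\in H_{0}^{s}(B)$ and $\widehat{h}=0$ on $Z_{m}$, then
\[
\int|\xi|^{2s}|\widehat{h}|^{2}d\xi\geq\Lambda_{m}\|h\|^{2}.
\]

2. If $T$ is any polynomial in $n$ variables of degree at most $m$ and
$h=T(D)w_{m}$, then
\[
\int|\xi|^{2s}|\widehat{h}|^{2}d\xi\leq\Lambda_{m}\|h\|^{2},
\]
with equality if and only if $T=0$ on $Z_{m}$.
\end{corollary}

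\begin{proof}
In item 1 only the terms with positive weights remain in (\ref{quadrature}). In
item 2 we have $h\in H_{0}^{s}(B)$, and only the terms with negative weights
remain. Since the zeros of $\Phi_{m}$ are simple and positive,
$\widehat{w}_{m}$ has no zero on $Z_{m}$. So these terms all vanish precisely when
$T=0$ on $Z_{m}$.
\end{proof}

\section{Translation-invariant widths and the dual problem\label{Swidths}}

Let $L$ be a homogeneous polynomial of degree $s$ such that
\begin{equation}
|L(\xi)|=|\xi|^{s}\qquad\text{for }\xi\in\R^{n}. \label{isotropic}
\end{equation}
The principal example is $L(D)=(-\Delta)^{p}$. Others are $D^{s}$ for $n=1$ and
the powers of the Cauchy--Riemann operator $D_{1}+iD_{2}$ for $n=2$. For a bounded
domain $\Omega$ and a polynomial $P\neq0$ with complex coefficients we put
\begin{align*}
K(L)&=\left\{u\in H^{s}(\Omega):\|L(D)u\|\leq1\right\},\\
X(P)&=\left\{u\in L_{2}(\Omega):P(D)u=0\text{ in the sense of distributions}\right\}.
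\end{align*}

\begin{definition}
For integers $d,N\geq0$ the \textbf{translation-invariant Harmonic Width} is
\[
\td_{d,N}(K)=\inf_{P,F}\dist\left(X(P)+F,K\right),
\]
where $P\neq0$, $\deg P\leq d$, and $F\subset L_{2}(\Omega)$ is a subspace with
$\dim F\leq N$.
\end{definition}

The Harmonic Dimension $M$ of \cite{kounchevB} corresponds to $d=2M$. Let
$\overline{P}$ be the polynomial with conjugate coefficients. Then $X(P)$ is, by
definition, the orthogonal complement of $\overline{P}(D)C_{c}^{\infty}(\Omega)$.

\begin{remark}
In \cite{kounchevA,kounchevB} the solutions are required to lie in $H^{\deg P}$.
For elliptic $P$ and $\Omega=B$ this changes no distance. Indeed, let
$f\in L_{2}(B)$ be orthogonal to all exponential-polynomial solutions. Then
$f=\overline{P}(D)g$ for a distribution $g$ supported in $\overline{B}$
(\cite{hormander}, Lemma 7.3.7 and Theorem 7.3.2). Ellipticity gives
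$g\in H_{0}^{\deg P}(B)$, so $f\perp X(P)$. Thus the smooth solutions are dense in
$X(P)$.
\end{remark}

\begin{lemma}
\label{Ldual}1. If $L$ does not divide $P$, then $\dist(X(P),K(L))=\infty$.

2. If $P=LR$ and $\deg R\leq m$, then
\begin{equation}
\dist(X(P),K(L))^{-2}=\inf\left\{
\frac{\int|\xi|^{2s}|\widehat{h}|^{2}d\xi}{\|h\|^{2}}:
h=\overline{R}(D)g,\ 0\neq g\in C_{c}^{\infty}(\Omega)\right\}. \label{dual}
\end{equation}
The infimum is the same over $0\neq g\in H_{0}^{s+m}(\Omega)$.
\end{lemma}

Item 1 is the constant coefficient case of the factorization lemma in
\cite{kounchevB}. We include a short proof.

\medskip
\begin{proof}
\textbf{(1)} Suppose that the distance is finite. Then every linear subspace of
$K(L)$ lies in the closed space $X(P)$. Let $\mathcal{P}_{j}$ be the space of
homogeneous polynomials of degree $j$, with $\mathcal{P}_{j}=\{0\}$ for $j<0$. The
bilinear form $(T,u)\mapsto T(D)u(0)$ is non-degenerate on $\mathcal{P}_{j}$, and
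the annihilator of $L\mathcal{P}_{j-s}$ is
$\{u\in\mathcal{P}_{j}:L(D)u=0\}$. Every such $u$ lies in $X(P)$, so the
homogeneous part $P_{j}$ of $P$ satisfies $P_{j}(D)u(0)=P(D)u(0)=0$. Hence
$P_{j}\in L\mathcal{P}_{j-s}$ for all $j$.

\textbf{(2)} Let $h$ run over the functions in (\ref{dual}). The functions
$\overline{L}(D)h$ are dense in $X(P)^{\perp}$, so for $u\in H^{s}(\Omega)$
\[
\inf_{v\in X(P)}\|u-v\|
=\sup_{h}\frac{|\langle u,\overline{L}(D)h\rangle|}{\|\overline{L}(D)h\|}
=\sup_{h}\frac{|\langle L(D)u,h\rangle|}{\|\overline{L}(D)h\|}.
\]
The operator $L(D)$ maps $H^{s}(\Omega)$ onto $L_{2}(\Omega)$: extend the right-hand
side by zero, convolve with a fundamental solution, and use interior elliptic
regularity. Therefore the supremum of $|\langle L(D)u,h\rangle|$ over $u\in K(L)$
is $\|h\|$. By (\ref{isotropic}),
$\|\overline{L}(D)h\|^{2}=\int|\xi|^{2s}|\widehat{h}|^{2}d\xi$, and (\ref{dual})
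follows. The last assertion holds by density.
\end{proof}

\section{The extremal operator in the ball\label{Smain}}

In this section and the next one, $\Omega=B$.

\begin{theorem}
\label{Tmain}Let $L$ satisfy (\ref{isotropic}). For every $m\geq0$,
\[
\td_{s+m,0}(K(L))=\Lambda_{m}^{-1/2}.
\]
A polynomial $P\neq0$ of degree at most $s+m$ attains this value if and only if
\[
P(\xi)=\left\{
\begin{array}{ll}
c\,L(\xi)\,q_{m}(|\xi|^{2}),\quad c\in\C\setminus\{0\}, & \text{for even }m,\\[3pt]
(v\cdot\xi)\,L(\xi)\,q_{m}(|\xi|^{2}),\quad v\in\C^{n}\setminus\{0\}, &
\text{for odd }m.
\end{array}\right.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{Ldual} we need only consider $P=LR$ with $\deg R\leq m$.

\textbf{(1)} Take $g=w_{m}$ in (\ref{dual}). Item 2 of Corollary \ref{Ctwo}, with
$T=\overline{R}$, gives
\[
\dist(X(P),K(L))\geq\Lambda_{m}^{-1/2},
\]
and the inequality is strict unless $R=0$ on $Z_{m}$.

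\textbf{(2)} Suppose that $R=0$ on $Z_{m}$. For every $h$ in (\ref{dual}) the
function $\widehat{h}=\overline{R}\,\widehat{g}$ vanishes on $Z_{m}$. Item 1 of
Corollary \ref{Ctwo} gives $\dist(X(P),K(L))\leq\Lambda_{m}^{-1/2}$.

\textbf{(3)} It remains to list the polynomials $R$ of degree at most $m$ which
vanish on $Z_{m}$. A polynomial which vanishes on the real sphere
$|\xi|^{2}=t>0$ is divisible by $|\xi|^{2}-t$. Indeed, write $\xi=(\xi_{1},\xi')$
and divide with respect to $\xi_{1}$. The remainder $\xi_{1}U(\xi')+V(\xi')$
vanishes at $\xi_{1}=\pm\sqrt{t-|\xi'|^{2}}$ whenever $|\xi'|^{2}<t$, so $U=V=0$.
Applying this to the $k$ spheres in turn, we obtain $R=q_{m}(|\xi|^{2})R_{0}$ with
$\deg R_{0}\leq\varepsilon$. For odd $m$ the remaining condition is $R_{0}(0)=0$.
\end{proof}

For $s=2p$ and $m=2(M-p)$ we obtain the answer to the question in the
Introduction.

\begin{corollary}
\label{Ceven}For all $n\geq1$ and $M\geq p\geq1$,
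\[
\td_{2M,0}(K_{p}^{\ast})=\frac{1}{\sqrt{\lambda_{M-p+1}(n)}}.
\]
Up to a constant factor, the strongly elliptic operator (\ref{extremal}) is the
only extremal one.
\end{corollary}

\begin{remark}
This number is the ordinary Kolmogorov $M$-width of the set of \emph{radial}
functions in $K_{p}^{\ast}$. Indeed, let $\varphi_{j}$ be the normalized radial
eigenfunctions. That set is the orthogonal sum of the span of
$1,|x|^{2},\ldots,|x|^{2p-2}$ and an ellipsoid with the axes
$\Delta^{p}\varphi_{j}/\lambda_{j}(n)$, of length $\lambda_{j}(n)^{-1/2}$. So one
equation of order $2M$ approximates the whole of $K_{p}^{\ast}$ exactly as well as
$M$ functions can approximate its radial part. This gives a quantitative meaning
to the term ``Harmonic Dimension $M$''.
\end{remark}

In one dimension the restriction to translation-invariant spaces costs nothing.

\begin{corollary}
\label{Cinterval}Let $K$ be as in Proposition \ref{PKolmogorov}, and let
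$N=s+m$ with $m=2k+\varepsilon$. The width $d_{N}(K)$ is attained by
\[
\operatorname{span}\left\{1,x,\ldots,x^{s+\varepsilon-1};\ \cos(\sqrt{t_{j}}\,x),\
\sin(\sqrt{t_{j}}\,x),\ 1\leq j\leq k\right\},
\]
and by no other kernel of a constant coefficient operator of order $N$.
\end{corollary}

\begin{proof}
The even Dirichlet eigenfunctions on $(-1,1)$ have the eigenvalues
$\lambda_{j}(1)$. The odd elements of $H_{0}^{s}(-1,1)$ are the derivatives of the
elements of $V^{s+1}(1)$. By item 2 of Lemma \ref{Lprofile}, the odd
eigenfunctions therefore have the eigenvalues $\lambda_{j}(3)$. By Theorem
\ref{Tmain} the sequence $\Lambda_{m}(1)$ is non-decreasing. Hence
$\Lambda_{m}(1)=\eta_{m+1}$, and we compare Theorem \ref{Tmain} for $L=\xi^{s}$ with
Proposition \ref{PKolmogorov}.
\end{proof}

Let us make the case $p=1$ explicit. Let $\nu=n/2-1$, and let $\kappa$ be the
$M$-th positive root of $J_{\nu+1}I_{\nu}+J_{\nu}I_{\nu+1}=0$. Then
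$\td_{2M,0}(K_{1}^{\ast})=\kappa^{-2}$. The eigenfunction is the difference of
the radial solutions of $(\Delta\pm\kappa^{2})u=0$ with boundary value $1$. Both
have the normal derivative $\beta=\kappa I_{\nu+1}(\kappa)/I_{\nu}(\kappa)$, and
Green's formula gives
\[
\Phi_{2M-2}(r^{2})=\text{const}\cdot
\frac{r^{-\nu}\left(rJ_{\nu+1}(r)+\beta J_{\nu}(r)\right)}{r^{4}-\kappa^{4}}.
\]
For $n=3$ we get $\tan\kappa=\tanh\kappa$, and the optimal wave numbers
$\sqrt{t_{j}}$ are the roots of $r\cot r=\kappa\coth\kappa$ in $(0,\kappa)$. Thus
the best fourth order operator in the three-dimensional ball is
$\Delta(\Delta+t_{1})$ with $t_{1}\approx13.06$. Its error is about $0.0200$.

\section{Multidimensional Chebyshev spaces with constant
coefficients\label{Scheb}}

We now impose the structure required in \cite{kounchevB}, with constant
coefficients and with the maximum principle in its classical form:
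\begin{equation}
P(D)=Q_{1}\cdots Q_{M},\qquad
Q_{j}=\nabla\cdot A_{j}\nabla+b_{j}\cdot\nabla-\gamma_{j}. \label{cheb}
\end{equation}
Here $A_{j}$ is a real symmetric positive definite matrix, $b_{j}\in\R^{n}$ and
$\gamma_{j}\geq0$. We solve the extremal problem in a larger class.

\begin{theorem}
\label{Tcheb}Let $L$ satisfy (\ref{isotropic}) and let $m\geq0$. Let $P\neq0$ be
a polynomial such that $r^{-s-m}|P(r\theta)|$ is non-increasing in $r>0$ for every
$\theta\in S$. Then
\[
\dist(X(P),K(L))\geq\lambda_{1}(n+2m)^{-1/2}.
\]
Equality holds if and only if $P=LR$ with $R$ homogeneous of degree $m$.
\end{theorem}

\begin{proof}
\textbf{(1)} Put $\lambda=\lambda_{1}(n+2m)$ and $\tau=\lambda^{1/s}$. By item 2 of
Lemma \ref{Lprofile},
\begin{equation}
\int(t^{s}-\lambda)\,t^{m}|G|^{2}\,d\mu_{n}\geq0\qquad
\text{for all }G\in V^{s+m}(n), \label{ground}
\end{equation}
with equality for the profile $W$ of some $0\neq w\in V^{s+m}(n)$.

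\textbf{(2)} The hypothesis implies $\deg P\leq s+m$, and by Lemma \ref{Ldual} we
may assume $P=LR$. The continuous function
\[
\omega(t)=t^{-m}\int_{S}|R(\sqrt{t}\,\theta)|^{2}d\sigma(\theta),\qquad t>0,
\]
is non-increasing. For $h=\overline{R}(D)w$ the equality in (\ref{ground}) gives
\[
\int\left(|\xi|^{2s}-\lambda\right)|\widehat{h}|^{2}d\xi
=\int(t^{s}-\lambda)\left(\omega(t)-\omega(\tau)\right)t^{m}|W|^{2}d\mu_{n}\leq0.
\]
By (\ref{dual}) this proves the lower bound. Since $W$ has only isolated zeros,
the bound is strict unless $\omega$ is constant. If $\omega$ is bounded near $0$,
then $R$ has no terms of degree below $m$, so it is homogeneous of degree $m$.

\textbf{(3)} Conversely, let $R$ be homogeneous of degree $m$. Lemma \ref{Lmeans}
applies to every $h$ in (\ref{dual}) and gives exponents $m_{i}\geq m$. For
$t\geq0$ we have
\[
(t^{s}-\lambda)\,t^{m_{i}}\geq\tau^{m_{i}-m}(t^{s}-\lambda)\,t^{m}.
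\]
We multiply by $|G_{i}|^{2}$, integrate, use (\ref{ground}) and sum over $i$. The
result is $\int(|\xi|^{2s}-\lambda)|\widehat{h}|^{2}d\xi\geq0$, so the lower bound
is attained.
\end{proof}

\begin{corollary}
\label{Ccheb}Let $M\geq p$ and $s=2p$. Among the operators (\ref{cheb}), the
polyharmonic operator $\Delta^{M}$ minimizes $\dist(X(P),K_{p}^{\ast})$. The
minimum is $\lambda_{1}(n+4M-4p)^{-1/2}$. It is attained precisely when all
$b_{j}$ and $\gamma_{j}$ vanish and at least $p$ of the factors are multiples of
$\Delta$. For $M>p$ the minimum is strictly larger than
$\td_{2M,0}(K_{p}^{\ast})$, and their ratio tends to $(\pi/2)^{2p}$ as
$M\to\infty$.
\end{corollary}

\begin{proof}
The symbol of $Q_{j}$ satisfies
\[
r^{-4}|Q_{j}(r\theta)|^{2}
=\left(\theta\cdot A_{j}\theta+\gamma_{j}r^{-2}\right)^{2}+r^{-2}(b_{j}\cdot\theta)^{2},
\]
which is non-increasing in $r$. So Theorem \ref{Tcheb} applies with $m=2(M-p)$.
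A product is homogeneous only if all its factors are, and for $n\geq2$ positive
definite quadratic forms are irreducible over $\R$. This gives the cases of
equality; for $n=1$ they are obvious. The last assertion follows from Corollary
\ref{Ceven} and Lemma \ref{Lasymptotic}.
\end{proof}

As noted in the Introduction, the value of this minimum is a constant known from
\cite{carneiro} and \cite{buoso}. What is new in Corollary \ref{Ccheb} is its
extremality.

\section{Other domains and finite-dimensional additions\label{Sdomains}}

\begin{theorem}
\label{Tdomains}Let $L$ satisfy (\ref{isotropic}). Suppose that the bounded
domain $\Omega$ contains a ball of radius $\rho$ and lies between two parallel
hyperplanes at distance $2\rho$. Then for $d\geq s$ and $N\geq0$,
\[
\td_{d,N}(K(L))=\left(\frac{2\rho}{\pi d}\right)^{s}
\left(1+O\left(\frac{1+N^{1/n}}{d}\right)\right),
\]
where the implied constant depends only on $n$ and $s$. For $L=|\xi|^{2p}$ and
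$d=2M$ the same formula holds if only strongly elliptic operators of order $2M$
are admitted.
\end{theorem}

The hypothesis holds for every bounded, centrally symmetric, convex domain, with
$\rho$ equal to its inradius.

\medskip
\begin{proof}
A dilation by $\rho$ multiplies the widths by $\rho^{s}$. After a rigid motion
and a dilation we may assume that $B\subset\Omega\subset\{|x_{1}|<1\}$. Let
$e=\lfloor(n!N)^{1/n}\rfloor$. By Lemma \ref{Lasymptotic} it suffices to prove
\[
\Lambda_{d+e}(n)^{-1/2}\leq\td_{d,N}(K(L))\leq\Lambda_{d-s}(1)^{-1/2}.
\]

\textbf{(1)} Let $P$ and $F$ be given. For a polynomial $T$ of degree at most $e$
put
\[
h=\overline{P}(D)T(D)w_{d+e},\qquad f=\overline{L}(D)h.
\]
Then $f\in\overline{P}(D)H_{0}^{d}(\Omega)$, so $f\perp X(P)$. The polynomials $T$
form a space of dimension $\binom{n+e}{n}\geq(e+1)^{n}/n!>N$, hence some $T\neq0$
also gives $f\perp F$. Choose $u\in K(L)$ with $L(D)u=h/\|h\|$. The distance from
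$u$ to $X(P)+F$ is at least
\[
\frac{|\langle u,f\rangle|}{\|f\|}=\frac{\|h\|}{\|f\|}\geq\Lambda_{d+e}(n)^{-1/2},
\]
by item 2 of Corollary \ref{Ctwo}.

\textbf{(2)} Let $Z\subset\R$ be the set $Z_{d-s}$ in dimension one; it has $d-s$
points. Suppose that $h\in H_{0}^{s}(\Omega)$ and that $\widehat{h}(\xi)=0$
whenever $\xi_{1}\in Z$. For almost every $\xi'$, the Fourier transform of $h$ in
the variables $x'$ belongs to $H_{0}^{s}(-1,1)$ as a function of $x_{1}$. We apply
item 1 of Corollary \ref{Ctwo} to it and integrate over $\xi'$. This gives
\begin{equation}
\int|\xi|^{2s}|\widehat{h}|^{2}d\xi\geq\int\xi_{1}^{2s}|\widehat{h}|^{2}d\xi
\geq\Lambda_{d-s}(1)\|h\|^{2}. \label{slab}
\end{equation}
By (\ref{dual}), the polynomial $P=L(\xi)\prod_{z\in Z}(\xi_{1}-z)$ gives the upper
bound.

\textbf{(3)} Let $L=|\xi|^{2p}$ and $d=2M$, and let $q$ be the polynomial
$q_{d-s}$ in dimension one. For $\delta>0$ the polynomial
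$P_{\delta}=|\xi|^{2p}q(\xi_{1}^{2}+\delta|\xi'|^{2})$ is strongly elliptic. We claim
that
\[
\limsup_{\delta\to0}\dist(X(P_{\delta}),K(L))\leq\Lambda_{d-s}(1)^{-1/2}.
\]
Otherwise (\ref{dual}) provides a number $\Lambda<\Lambda_{d-s}(1)$, a sequence
$\delta\to0$ and functions $h_{\delta}\in H_{0}^{s}(\Omega)$ such that
$\|h_{\delta}\|=1$, $\int|\xi|^{2s}|\widehat{h}_{\delta}|^{2}d\xi\leq\Lambda$, and
$\widehat{h}_{\delta}=0$ on the ellipsoids $\xi_{1}^{2}+\delta|\xi'|^{2}=z^{2}$,
$z\in Z$. A subsequence converges to some $h$, weakly in $H_{0}^{s}(\Omega)$ and
strongly in $L_{2}$. The Fourier transforms then converge uniformly, so
$\widehat{h}(\xi)=0$ for $\xi_{1}\in Z$. As $\|h\|=1$ and
$\int|\xi|^{2s}|\widehat{h}|^{2}d\xi\leq\Lambda$, this contradicts (\ref{slab}).
\end{proof}

\section{Appendix\label{Sappendix}}

\subsection{Proof of Theorem \ref{Tquadrature}}

\begin{proof}
Write $\lambda=\Lambda_{m}$, $\tau=\lambda^{1/s}$, $\Phi=\Phi_{m}$ and
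$V^{\ell}=V^{\ell}(n)$. We use the Hermitian forms
\begin{align*}
a(g,h)&=\int\left(|\xi|^{2s}-\lambda\right)\widehat{g}\,\overline{\widehat{h}}\,d\xi
&&\text{on }H_{0}^{s}(B),\\
b(g,h)&=\int\left(|\xi|^{2s}-\lambda\right)\left(|\xi|^{2}-\tau\right)
\widehat{g}\,\overline{\widehat{h}}\,d\xi&&\text{on }H_{0}^{s+1}(B).
\end{align*}
The two factors in the weight of $b$ have the same sign, so $b(g,g)>0$ for
$g\neq0$. A function $u\in H_{0}^{s}(B)$ solves (\ref{eigen}) if and only if
$a(u,\cdot)=0$ on $H_{0}^{s}(B)$.

In steps (1)--(5) we assume that $m=2k$, and denote by $\varphi$ the eigenfunction
with profile $\Phi$.

\textbf{(1)} \emph{Equation (\ref{eigen}) has no solution $u\neq0$ in
$H_{0}^{s+1}(B)$.} Indeed, $u$ and all $\partial_{i}u$ would be solutions in
$H_{0}^{s}(B)$, and we would have
\[
b(u,u)=\sum_{i=1}^{n}a(\partial_{i}u,\partial_{i}u)-\tau a(u,u)=0.
\]

A radial solution of (\ref{eigen}) is smooth in $B$ and satisfies a linear
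ordinary differential equation in $r=|x|$ which is regular at $r=1$. So it is
smooth on $\overline{B}$, and it belongs to $V^{\ell}$ exactly when its
$r$-derivatives of orders less than $\ell$ vanish at $r=1$. It follows that
$\varphi^{(s)}(1)\neq0$ for every radial eigenfunction $\varphi$. In particular,
the radial eigenvalues are simple.

\textbf{(2)} \emph{Every solution $\psi\in V^{s-1}$ of (\ref{eigen}) is a multiple
of $\varphi$.} Integration by parts in $r$ turns the left side of
\[
\int_{B}\left(\Delta^{s}\psi\cdot\varphi-\psi\cdot\Delta^{s}\varphi\right)dx=0
\]
into a linear combination of the products $\psi^{(i)}(1)\varphi^{(j)}(1)$ with
$i+j\leq2s-1$. For $i+j=2s-1$ the coefficient is, up to sign, the area of $S$. The
products with $i\leq s-2$ or $j\leq s-1$ vanish. We are left with
$\psi^{(s-1)}(1)\varphi^{(s)}(1)=0$. By step (1), $\psi\in V^{s}$, and the claim
follows from simplicity.

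\textbf{(3)} \emph{Construction of the nodes.} On $V^{s+1}$ we have
$\|g\|_{H^{s+1}}^{2}\leq C\left(b(g,g)+\|g\|^{2}\right)$. Since $b(g,g)>0$ for
$g\neq0$, Rellich's theorem shows that $b$ is an inner product equivalent to that
of $H^{s+1}$. It also shows that $a$ is compact with respect to $b$. By the
spectral theorem, there are a $b$-orthonormal basis $\{E_{j}\}_{j\geq1}$ of
$V^{s+1}$ and real numbers $\alpha_{j}\to0$ such that
\[
a(E_{j},G)=\alpha_{j}\,b(E_{j},G)\qquad\text{for all }G\in V^{s+1}.
\]
A radial distribution in $B$ which annihilates the radial test functions is zero.
So $\alpha_{j}=0$ would make $E_{j}$ a solution of (\ref{eigen}), contrary to step
(1). We may thus put
\[
t_{j}=\tau+1/\alpha_{j}.
\]
For the profile $G$ of any radial test function,
\[
\int(t^{s}-\lambda)(t-t_{j})E_{j}\overline{G}\,d\mu_{n}
=b(E_{j},G)-\alpha_{j}^{-1}a(E_{j},G)=0.
\]
Hence $(t-t_{j})E_{j}\in V^{s-1}$ solves (\ref{eigen}), and by step (2)
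\begin{equation}
(t-t_{j})E_{j}(t)=C_{j}\Phi(t),\qquad C_{j}\neq0. \label{Ej}
\end{equation}
Thus every $t_{j}$ is a zero of $\Phi$. The $t_{j}$ are distinct, because the
$E_{j}$ are linearly independent.

The number of $t_{j}$ below $\tau$ is the number of negative $\alpha_{j}$. This is
the largest dimension of a subspace of $V^{s+1}$ on which $a$ is negative definite.
Since $V^{s+1}$ is dense in $V^{s}$, it equals the number of radial eigenvalues
below $\lambda=\lambda_{k+1}(n)$, which is $k$.

\textbf{(4)} \emph{The function $\Phi$ has no other zeros, and $t_{j}>0$.} Let
$\Phi(z)=0$ with $z\in\C$, and let $G=\Phi/(t-z)\in V^{s+2}$. For every $j$,
\[
0=a(\Phi,E_{j})=b(G,E_{j})-(z-\tau)a(G,E_{j})
=\left(1-(z-\tau)\alpha_{j}\right)b(G,E_{j}).
\]
Some $b(G,E_{j})$ is non-zero, so $z=t_{j}$. Further, $(t-\tau)G\in V^{s}$, and
therefore
\[
0=a\left(\Phi,(t-\tau)G\right)
=\int(t-z)\,(t^{s}-\lambda)(t-\tau)|G|^{2}\,d\mu_{n}.
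\]
So $z$ is the mean of $t$ with respect to a positive measure on $(0,\infty)$,
whence $z>0$. As $|t_{j}|\to\infty$, we may number the nodes increasingly.

\textbf{(5)} \emph{The quadrature for radial functions.} Let $G\in V^{s+1}$ and
$G(t_{j})=0$. Then $G=(t-t_{j})G_{1}$ with $G_{1}\in V^{s+3}$, and (\ref{Ej}) gives
\[
a(G,E_{j})=a\left(G_{1},(t-t_{j})E_{j}\right)=\overline{C_{j}}\,a(G_{1},\Phi)=0.
\]
Hence there is a constant $\beta_{j}$ such that $a(G,E_{j})=\beta_{j}G(t_{j})$ for
all $G\in V^{s+1}$. Taking $G=E_{j}$ we get $\beta_{j}E_{j}(t_{j})=\alpha_{j}\neq0$. So
$\beta_{j}\neq0$, and by (\ref{Ej}) the zero $t_{j}$ of $\Phi$ is simple. Now
\[
a(G,H)=\sum_{j}\alpha_{j}\,b(G,E_{j})\overline{b(H,E_{j})}
=\sum_{j}\alpha_{j}^{-1}a(G,E_{j})\overline{a(H,E_{j})}.
\]
With $t_{0}=0$, $c_{0}=0$ and $c_{j}=(t_{j}-\tau)|\beta_{j}|^{2}$ for $j\geq1$, this
reads
\begin{equation}
a(G,H)=\sum_{j\geq0}c_{j}\,G(t_{j})\overline{H(t_{j})} \label{radial}
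\end{equation}
for $G,H\in V^{s+1}$. The weights have the required signs.

\textbf{(6)} \emph{Odd $m$.} Let $m=2k+1$. Steps (1)--(5) in dimension $n+2$ prove
item 1 of the theorem. Since $d\mu_{n+2}$ is a positive multiple of $t\,d\mu_{n}$,
these steps and Lemma \ref{Lprofile} give, in the notation of dimension $n$,
\begin{align*}
a(t\Phi,H)&=0&&\text{for }H\in V^{s+1},\\
a(tG,H)&=\sum_{j\geq1}c_{j}'\,G(t_{j})\overline{H(t_{j})}&&\text{for }G,H\in V^{s+2}.
\end{align*}
Here $c_{j}'$ has the sign of $t_{j}-\tau$, and the integral $a(t\Phi,H)$ converges
because $\Phi\in V^{s+1}$. Normalize $\Phi(0)=1$. For $G,H\in V^{s+2}$ write
\[
G=G(0)\Phi+tG_{1},\qquad H=H(0)\Phi+tH_{1},
\]
where $G_{1},H_{1}\in V^{s+3}$ by Lemma \ref{Lprofile}. Since
$a(\Phi,tH_{1})=a(t\Phi,H_{1})=0$, we have
\[
a(G,H)=G(0)\overline{H(0)}\,a(\Phi,\Phi)+a(tG_{1},H).
\]
Also $G_{1}(t_{j})=G(t_{j})/t_{j}$. So (\ref{radial}) holds on $V^{s+2}$, with
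$c_{j}=c_{j}'/t_{j}$ for $j\geq1$ and
\[
c_{0}=a(\Phi,\Phi)=\frac{a(t\Phi,\Phi)-b(\Phi,\Phi)}{\tau}
=-\frac{b(\Phi,\Phi)}{\tau}<0.
\]

\textbf{(7)} \emph{Non-radial functions.} Let $m$ be arbitrary and
$h\in C_{c}^{\infty}(B)$. We use Lemma \ref{Lmeans}, with no vanishing required at
the origin, and then (\ref{radial}):
\[
a(h,h)=\sum_{i}a\left(t^{m_{i}}G_{i},G_{i}\right)
=\sum_{i}\sum_{j\geq0}c_{j}\,t_{j}^{m_{i}}|G_{i}(t_{j})|^{2}
=\sum_{j\geq0}c_{j}\mathcal{M}_{h}(t_{j}).
\]
The first equality holds by dominated convergence. The sums may be interchanged
because only finitely many $c_{j}$ are negative. This is (\ref{quadrature}) for
test functions.

Since $\sup|\widehat{h}|\leq C\|h\|$, it implies
\[
\sum_{j>k}c_{j}\mathcal{M}_{h}(t_{j})
=a(h,h)+\sum_{j\leq k}|c_{j}|\mathcal{M}_{h}(t_{j})\leq C\|h\|_{H^{s}}^{2}.
\]
So the linear map
$h\mapsto\big(\sqrt{c_{j}}\,\widehat{h}(\sqrt{t_{j}}\,\cdot)\big)_{j>k}$ has a bounded
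extension from $H_{0}^{s}(B)$ to $\bigoplus_{j>k}L_{2}(S,\sigma)$. The extension is
given by the same formula, because convergence in $H_{0}^{s}(B)$ implies uniform
convergence of the Fourier transforms. Both sides of (\ref{quadrature}) are
therefore continuous on $H_{0}^{s}(B)$, and the identity extends by density.
\end{proof}

\section{Some open problems}

\begin{enumerate}
\item Find $\td_{d,N}$ in the ball for $n\geq2$ and $N\geq1$, or at least its
leading term when $N$ is comparable with $d^{n}$. In that range Theorem
\ref{Tdomains} no longer determines the constant.

\item Does $d^{s}\td_{d,0}$ converge for every convex domain, and what is the
limit? The inscribed ball and the thinnest slab give different bounds already
for a triangle.

\item Does the best operator in the ball remain rotation-invariant when $L_{2}$
is replaced by $L_{q}$, in particular for the class $\{u:|\Delta^{p}u|\leq1\}$
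proposed in \cite{kounchevB}?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{buoso}D. Buoso, P. Freitas, Sharp inequalities and asymptotics for
polyharmonic eigenvalues, arXiv:2506.12791.

\bibitem{carneiro}E. Carneiro, C. Gonz\'{a}lez-Riquelme, L. Oliveira, A. Olivo,
S. Ombrosi, A. P. Ramos, M. Sousa, Sharp embeddings between weighted
Paley--Wiener spaces, arXiv:2304.06442.

\bibitem{debranges}L. de Branges, \emph{Hilbert Spaces of Entire Functions},
Prentice-Hall, 1968.

\bibitem{floater}M. S. Floater, E. Sande, Optimal spline spaces for $L^{2}$
$n$-width problems with boundary conditions, arXiv:1709.02710.

\bibitem{frappier}C. Frappier, P. Olivier, A quadrature formula involving zeros
of Bessel functions, \emph{Math. Comp.} 60 (1993), 303--316.

\bibitem{glazyrin}A. Glazyrin, R. Karasev, A. Polyanskii, Covering by planks and
avoiding zeros of polynomials, arXiv:2112.05382.

\bibitem{gorbachev}D. V. Gorbachev, V. I. Ivanov, S. Yu. Tikhonov, Uncertainty
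principles for eventually constant sign bandlimited functions, arXiv:1904.11328.

\bibitem{grozev}G. R. Grozev, Q. I. Rahman, A quadrature formula with zeros of
Bessel functions as nodes, \emph{Math. Comp.} 64 (1995), 715--725.

\bibitem{holt}J. J. Holt, J. D. Vaaler, The Beurling--Selberg extremal functions
for a ball in Euclidean space, \emph{Duke Math. J.} 83 (1996).

\bibitem{hormander}L. H\"{o}rmander, \emph{The Analysis of Linear Partial
Differential Operators I}, Springer, 1983.

\bibitem{iohvidov}I. S. Iohvidov, M. G. Krein, H. Langer, \emph{Introduction to
the Spectral Theory of Operators in Spaces with an Indefinite Metric},
Akademie-Verlag, 1982.

\bibitem{kolmogorov}A. Kolmogoroff, \"{U}ber die beste Ann\"{a}herung von
Funktionen einer gegebenen Funktionenklasse, \emph{Ann. of Math.} 37 (1936),
107--110.

\bibitem{kounchevJ}O. Kounchev, Harmonicity modulus and applications to the
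approximation by polyharmonic functions, arXiv:1005.4970.

\bibitem{kounchevA}O. Kounchev, Infinite-dimensional generalization of Kolmogorov
widths, arXiv:1103.1906.

\bibitem{kounchevB}O. Kounchev, Multidimensional Chebyshev spaces, hierarchy of
infinite-dimensional spaces and Kolmogorov-Gelfand widths, arXiv:1105.0786.

\bibitem{melkman}A. A. Melkman, $n$-Widths and optimal interpolation of time- and
band-limited functions, in: \emph{Optimal Estimation in Approximation Theory}
(C. A. Micchelli, T. J. Rivlin, eds.), 1977, 55--68.

\bibitem{melkmanmicchelli}A. A. Melkman, C. A. Micchelli, Spline spaces are
optimal for $L^{2}$ $n$-width, \emph{Illinois J. Math.} 22 (1978), 541--564.

\bibitem{watson}G. N. Watson, \emph{A Treatise on the Theory of Bessel
Functions}, 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
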